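# Optimal Codebooks of Points, Lines, and Flats for the Standard Gaussian Source in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Principal components summarize a distribution by one flat, and vector quantizers summarize it by $k$ points. We study the problem that contains both: to choose $k$ affine subspaces of dimension $m$ minimizing the expected squared distance to a random vector. For the standard Gaussian in $\mathbb R^d$ with $d\ge(m+1)k-1$, we find the exact optimum for all but finitely many pairs $(m,k)$. The result covers every $k\ge2$ when $m\ge12$, and all sufficiently large $k$ otherwise. In these cases the optimum is unique up to an orthogonal transformation. Optimal points form a regular simplex. Optimal lines and planes are mutually orthogonal and pass through the vertices of a regular simplex, perpendicular to its span. Optimal flats of dimension three or more are mutually orthogonal and pass through the mean. The proof combines Gaussian correlation with an argument that forces all the flats to have the same distance from the mean.

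**Index Terms**—Vector quantization, principal points, principal curves, $k$-means, $k$-flats, Gaussian correlation inequality.

## 1 INTRODUCTION

Two classical summaries of a random vector $X$ minimize the same criterion, the expected squared distance from $X$ to a set. In principal component analysis the set is a line or, more generally, a flat. In vector quantization it consists of $k$ points. Kégl, Krzyżak, Linder, and Zeger [1] (hereafter KKLZ) used this parallel to redefine principal curves, and learned such curves by fitting polygonal lines with $k$ segments. If the segments may be arbitrarily long and need not be joined, one obtains the $k$-lines problem, which underlies the principal curve algorithm of Verbeek et al. [2]. With flats in place of lines it is known as local principal component analysis or $k$-flats [3], [4], [5].

Exact solutions of these problems are scarce. KKLZ pointed out that no optimal quantizer with three or more codepoints was known for a Gaussian in any dimension above one. Flury [6] had found the optimal pair of points, and Tarpey et al. [7] had described the subspace spanned by optimal points of an elliptical distribution. For flats, Canas et al. [5] proved approximation and learning rates for distributions on manifolds.

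The closest earlier results impose a constraint on the codebook. Let $X$ be standard Gaussian. If all the flats must contain the origin, Royen's correlation inequality [8] shows that orthogonal flats are best. If the codebook consists of points of *equal norm*, the problem is the simplex mean width conjecture. Kabluchko et al. [9] proved an asymptotic version of it. Mulgund [10] recently settled it, using a correlation inequality for centered log-concave functions of the kind proved by Nakamura and Tsuji [11]. Neither constraint is present in quantizer design, where flats at different distances from the mean might profitably serve different parts of the source.

In this paper, we remove these constraints for all but finitely many pairs $(m,k)$. Theorem 1 gives a lower bound on the distortion in every dimension, and identifies the codebooks attaining it when the dimension is large enough. We know of no earlier exact solution for unconstrained Gaussian codebooks with $k\ge3$ points or lines.

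Section 2 states the theorem. Section 3 compares an arbitrary codebook with one whose flats act independently. Its two devices, a common added noise and centering by exponential tilts, are taken from [10] and extended to flats. Section 4 contains the new step, which equalizes the distances from the mean. The longer proofs are in the appendices.

## 2 OPTIMAL CODEBOOKS OF FLATS

Let $X$ be standard Gaussian in $\mathbb R^d$, and let $k\ge2$ and $0\le m\le d$. A *codebook* $\mathcal C$ is a list of flats $E_i=y_i+U_i$, $i=1,\dots,k$, where $U_i$ is a linear subspace of dimension $m$ and $y_i\perp U_i$. We call $\|y_i\|$ the *radius* of $E_i$. The distortion is
$$\Delta(\mathcal C)=E\min_i\operatorname{dist}(X,E_i)^2 .$$

**Definition 1.** *A codebook is regular of radius $r$ if $\|y_i\|=r$ for all $i$ and, whenever $i\ne j$,*
$$U_i\perp U_j,\qquad U_i\perp y_j,\qquad \langle y_i,y_j\rangle=-\frac{r^2}{k-1}.$$

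Such a codebook is unique up to an orthogonal transformation. For $r>0$ it exists exactly when $d\ge(m+1)k-1$, and for $r=0$ exactly when $d\ge mk$.

Let $\xi\in\mathbb R^m$ and $Z\in\mathbb R$ be independent standard Gaussians. Put $a=m/2$, $Q=\|\xi\|^2/2$, and
$$Y_v=Q+\sqrt v\,Z-\frac v2,\qquad \Psi(v)=2E\max_{i\le k}Y_v^{(i)}+\frac vk\qquad(v\ge0),$$
where the $Y_v^{(i)}$ are independent copies of $Y_v$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 1.** *There is an absolute constant $k_0$ such that the following holds if $m\ge12$ and $k\ge2$, or if $m\ge0$ and $k\ge k_0$. The function $\Psi$ has a unique maximizer $v_*$. In every dimension $d\ge m$, every codebook satisfies*
$$\Delta(\mathcal C)\ge d-\Psi(v_*),$$
*with equality if and only if it is regular of radius $r_*=\sqrt{(1-1/k)v_*}$. Moreover:*

1. *If $m=0$, then $r_*^2=\Psi(v_*)=\frac k{k-1}\,(E\max_{i\le k}Z_i)^2$, where the $Z_i$ are independent standard normal variables.*
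2. *If $m=1$, then $r_*=\sqrt{2\log k}-\zeta_1+o(1)$ as $k\to\infty$, where $\zeta_1$ is the unique maximizer of $z\mapsto\int_0^\infty x^{-1/2}\phi(z-x)\,dx$.*
3. *If $m=2$, then $r_*^2=(6-4\sqrt2+o(1))\log k$ as $k\to\infty$.*
4. *If $m\ge3$, then $r_*=0$.*

**Remark (Quantizers and polygonal lines).** For $k_0\le k\le d+1$, the optimal $k$-point quantizer is a centered regular simplex. This provides Gaussian examples of the kind whose absence was noted in [1]. For $k\ge k_0$ and $d\ge2k-1$, the optimal lines are pairwise skew and none contains the mean, in contrast to a single principal component line. Their distortion is also a lower bound for every polygonal line with $k$ segments.

**Remark (Small codebooks).** Statement 4 needs some restriction on $k$. For $m=3$ and $k=2$, the difference of two copies of $Q$ has density $1/\pi$ at zero. Hence $\Psi'(0)=2/\pi-1/2>0$, and moving the flats away from the origin helps.

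## 3 COMPARISON WITH INDEPENDENT FLATS

### 3.1 Intersections of Convex Sets

Let $\gamma$ be standard Gaussian measure on $\mathbb R^N$. For a closed convex set $C$, define
$$\mathcal F(C)=\inf_{\alpha\in\mathbb R^N}\log\int_Ce^{\langle\alpha,x\rangle}\,d\gamma\le0 .$$
If $C\subset\{x:\langle e,x\rangle\le\varepsilon\}$ for a unit vector $e$ and some $\varepsilon>0$, the choice $\alpha=e/\varepsilon$ gives
$$e^{\mathcal F(C)}\le2\varepsilon.\tag{1}$$
Thus $\mathcal F(C)=-\infty$ unless the origin is interior to $C$.

If the origin is interior, the function being minimized is strictly convex and coercive. Its minimizer $\alpha$ defines a probability measure $\nu_C\propto e^{\langle\alpha,x\rangle}1_C\,\gamma$ with mean zero. Denote its covariance by $\Sigma(C)$. Jensen's inequality gives, for every probability measure $\nu$ on $C$ with mean zero,
$$\mathcal F(C)\ge-D(\nu\|\gamma),\tag{2}$$
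with equality for $\nu_C$. Here $D$ is relative entropy.

**Lemma 1.** *For closed convex sets $C_1,\dots,C_k$ and any $z\in\mathbb R^N$,*
$$\log\gamma\Big(\bigcap_iC_i\Big)\ge\sum_i\mathcal F(C_i-z)-\frac{\|z\|^2}2 .$$
*If the two sides are finite and equal, the matrices $I-\Sigma(C_i-z)$ have pairwise orthogonal ranges.*

The proof is in Appendix A.

### 3.2 One Flat

Let $F_v$ be the distribution function of $Y_v$. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [12]. With primes denoting derivatives in $t$, put
$$f_v=F_v',\qquad \lambda_v=\frac{f_v}{F_v},\qquad \Theta_v=\frac{f_v'+f_v}{F_v}-\lambda_v^2 .$$
For $v>0$ we have the heat equation $\partial_vF_v=(f_v'+f_v)/2$.

Define $G(v,A)=\mathcal F(\{(\xi,Z):Y_v\le A\})$. By symmetry only tilts in $Z$ matter, and
$$E[e^{\alpha Z};Y_v\le A]=e^{\alpha^2/2}F_v(A-\sqrt v\,\alpha).$$
Therefore $G(0,A)=\log F_0(A)$ and, for $v>0$,
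$$G(v,A)=\inf_t\Big\{\log F_v(t)+\frac{(A-t)^2}{2v}\Big\}.\tag{3}$$
This is finite exactly when $b:=A+v/2>0$. In that case the minimizer $t=t_v(A)$ is smooth in $(v,A)$, and
$$A=t+v\lambda_v(t),\qquad \partial_vG(v,A)=\tfrac12\Theta_v(t).\tag{4}$$

The corresponding tilted measure is the law of $(\xi,Z+\sqrt v\lambda_v(t))$ given $Y_v\le t$. Its covariance is diagonal and is determined by
$$g=E[Q\mid Y_v\le t],\qquad \eta=\operatorname{Var}(Z\mid Y_v\le t)=1+v\lambda_v'(t).\tag{5}$$
We have $0<\eta\le1$, so $t+v\lambda_v(t)$ is strictly increasing in $t$. If $m\ge1$, then $0<g<a$, because the conditioning favors small values of $Q$.

### 3.3 An Arbitrary Codebook

Fix a reference value $w\ge0$, with $w>0$ if $m=0$. Define
$$s=\frac wk,\qquad v_i=\|y_i\|^2+s,\qquad A(t)=t+w\lambda_w(t),$$
$$\delta(v,t)=G(v,A(t))-G(w,A(t)).$$
When $w=0$, the variable $t$ is restricted to $(0,\infty)$.

**Lemma 2.** *Every codebook satisfies*
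$$\frac{\Delta(\mathcal C)-d+\Psi(w)}2\ge\int F_w(t)^k\Big(e^{\sum_i\delta(v_i,t)}-1\Big)dt.\tag{6}$$
*If all $v_i=w$, then $\Delta(\mathcal C)\ge d-\Psi(w)$, with equality if and only if $\mathcal C$ is regular.*

**Proof.** Add an independent Gaussian coordinate $X_0$, with unit vector $e_0$. Let $P_i$ be the orthogonal projection onto $U_i$, and put
$$T_i=\tfrac12\|P_iX\|^2+\langle X,y_i\rangle+\sqrt s\,X_0-\tfrac12v_i,\qquad T=\max_iT_i .$$
Each $T_i$ is a convex function of $(X_0,X)$ with the law of $Y_{v_i}$. Since $\operatorname{dist}(x,E_i)^2=\|x-y_i\|^2-\|P_ix\|^2$, we have $\Delta(\mathcal C)=d-s-2ET$. The left side of (6) therefore equals
$$\int_{\mathbb R}\big(P\{T\le t\}-F_w(t)^k\big)dt .$$

Apply Lemma 1 to $C_i=\{T_i\le t\}$ with $z=-w\lambda_w(t)s^{-1/2}e_0$, or with $z=0$ if $w=0$. Then $C_i-z=\{T_i\le A(t)\}$. By (3) and (4),
$$kG(w,A(t))-\|z\|^2/2=k\log F_w(t).$$
Hence $P\{T\le t\}\ge F_w(t)^k\exp\sum_i\delta(v_i,t)$, which proves (6). For $w=0$, the omitted range $t\le0$ contributes a nonnegative amount.

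Suppose all $v_i=w$. The codebook is regular exactly when the subspaces $V_i=U_i+\mathbb R(y_i+\sqrt s\,e_0)$ are pairwise orthogonal. In that case the $T_i$ are independent, and equality holds.

Conversely, equality forces $P\{T\le t\}=F_w(t)^k$ for all $t$. Choose $t>0$ with $\lambda_w'(t)<0$. By (5), the range of $I-\Sigma(C_i-z)$ is $V_i$. Lemma 1 shows that these subspaces are pairwise orthogonal. □

Lemma 2 thus solves the problem for flats of a common radius, with no restriction on $(m,k)$.

## 4 EQUALIZING THE RADII

To prove Theorem 1, it suffices to find $w$ for which the right side of (6) is positive unless all $v_i=w$. Lemma 2 then gives the bound $d-\Psi(w)$ and its equality case. Applying that bound to regular codebooks of other radii, in a large dimension, shows that $w$ is the unique maximizer of $\Psi$. Statement 1 follows because $\Psi(v)=2\sqrt v\,E\max_iZ_i-(1-1/k)v$ when $m=0$. The other statements follow from our choice of $w$.

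### 4.1 Flats of Dimension at Least Three

Here we take $w=0$.

**Lemma 3.** *Suppose $m\ge12$ and $k\ge2$, or $3\le m\le11$ and $k$ is sufficiently large. Then $\partial_vG(v,A)\ge-(a+1)^2/(2aA^2)$ for all $v,A>0$, and*
$$\int_0^\infty F_0(A)^k\,\partial_vG(v,A)\,dA>0\qquad\text{for all }v>0 .$$

The proof is in Appendix B.

For $A>0$ and small $v$, apply (2) to the Gaussian measure conditioned on $\{Q\le A-v^{1/4},\ |Z|\le v^{-1/4}\}$. This gives $\liminf_{v\to0}G(v,A)\ge G(0,A)$, and hence
$$\delta(v,A)\ge\int_0^v\partial_uG(u,A)\,du .$$
The function $F_0(A)^kA^{-2}$ is integrable, so Lemma 3 and Tonelli's theorem yield $\int F_0^k\,\delta(v,\cdot)>0$ for $v>0$. Using $e^x-1\ge x$ in (6) proves Theorem 1 for $m\ge3$.

### 4.2 Points, Lines, and Planes

Now let $m\le2$ and $n=\log k$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

The reference value will be positive, and $\delta(v,t)$ can be $-\infty$ when $v<w$ and $t$ is small. We therefore split (6) at the point $t_-$ defined by
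$$1-F_w(t_-)=n^2/k .$$
All values of $w$ considered below satisfy $2\le w\le3n$ and $0<t_-\le2n$.

**The range $t\le t_-$.** Write $F=F_w(t)$, $b=A(t)+w/2$, and $x=v-w$. By (1) and (3),
$$F\le e^{G(w,A(t))}\le2b/\sqrt w,$$
so $b\ge F/2$. For $|x|\le F/2$, put
$$p=1+\frac x{2b},\qquad q=p\sqrt{w/v}.$$
The map $(\xi,Z)\mapsto(\sqrt p\,\xi,qZ)$ sends $\{Y_w\le A(t)\}$ onto $\{Y_v\le A(t)\}$. Applying (2) to the image of the tilted measure gives
$$\delta(v,t)\ge a\log p-(p-1)g+\log q-\tfrac12(q^2-1)\eta .$$
Both sides vanish at $v=w$, so their derivatives agree there. The first two derivatives of the right side are bounded by $C/F$ and $C/F^2$. Consequently,
$$|\Theta_w(t)|\le C/F,\qquad \delta(v,t)\ge\tfrac12\Theta_w(t)x-CF^{-2}x^2 .$$

With $x_i=v_i-w$, it follows that every codebook satisfies
$$e^{\sum_i\delta(v_i,t)}-1\ge\sum_i\Big(\tfrac12\Theta_w(t)x_i-CkF^{-2}x_i^2\Big).\tag{7}$$
Indeed, the preceding bound applies if all $|x_i|\le F/2$. Otherwise the right side of (7) is less than $-1$, provided $C$ is large enough.

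Since $\int_{-\infty}^{t_-}F_w\,dt=E(t_--Y_w)_+\le Cn$, for large $k$ we have
$$\epsilon:=Ck\int_{-\infty}^{t_-}F_w^{k-2}dt\le Ckn(1-n^2/k)^{k-3}\le e^{-n^2/2}.\tag{8}$$
We take $C$ large enough that $\epsilon$ also bounds $\int_{-\infty}^{t_-}F_w^k(1+|\Theta_w|)\,dt$.

**The range $t\ge t_-$.** Define
$$h(v)=\int_{t_-}^\infty F_w(t)^k\,\delta(v,t)\,dt\qquad(v>0).$$

**Lemma 4.** *For $m\le2$ and sufficiently large $k$, there is a $w$, satisfying the bounds on $w$ and $t_-$ above, such that $\int_{\mathbb R}F_w^k\Theta_w\,dt=0$ and*
$$h(v)-h'(w)(v-w)\ge k^{-3}(v-w)^2\quad\text{if }|v-w|\le1,\tag{9}$$
$$h(v)\ge k^{-3}\quad\text{if }|v-w|\ge1.\tag{10}$$
*For $m=1$ it satisfies $\sqrt w=\sqrt{2n}-\zeta_1+o(1)$. For $m=2$ it satisfies $w/n\to6-4\sqrt2$.*

The proof is in Appendix C. For this $w$, equation (4) gives
$$h'(w)=-\tfrac12\int_{-\infty}^{t_-}F_w^k\Theta_w\,dt,\qquad |h'(w)|\le\epsilon .$$

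If all $|x_i|\le1$, use (7) below $t_-$ and $e^x-1\ge x$ above $t_-$. The right side of (6) is then at least
$$\sum_i\big(h(v_i)-h'(w)x_i-\epsilon x_i^2\big)\ge(k^{-3}-\epsilon)\sum_ix_i^2 .$$
If some $|x_i|>1$, use $e^x-1\ge-1$ below $t_-$ instead. The right side of (6) is then at least
$$\sum_ih(v_i)-\epsilon\ge k^{-3}-k\epsilon .$$
By (8), for large $k$ it is positive in either case unless all $v_i=w$. This completes the proof of Theorem 1. □

## 5 CONCLUSION

For a standard Gaussian source in dimension $d\ge(m+1)k-1$, the optimal codebook of $k$ flats has been determined outside a finite set of pairs $(m,k)$. In every case covered it is regular, and its radius is positive precisely for points, lines, and planes.

We have not computed $k_0$, and the argument leaves small cases such as three codepoints unsettled. When the dimension is too small to contain the regular codebook, Theorem 1 gives only a strict lower bound. Length-constrained principal curves are also outside its scope, since consecutive segments must meet.

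## APPENDIX A

We use the following published results, in addition to Prékopa's theorem.

- For even log-concave functions $\varphi_i\ge0$, one has $\int\prod_i\varphi_i\,d\gamma\ge\prod_i\int\varphi_i\,d\gamma$. This is Royen's inequality [8], integrated over level sets and iterated.
- A probability measure with a log-concave density relative to $\gamma$ has covariance at most $I$ [12].
- If log-concave probability densities converge weakly to a probability density, they converge to it almost everywhere [13].

**Proof of Lemma 1.** We first derive the centered correlation inequality, following the doubling method of [10], [11].

Let $\varphi_i$ be log-concave functions such that $\varphi_i\gamma$ is a probability measure with mean zero and covariance $\Sigma_i$. Set $M=\int\prod_i\varphi_i\,d\gamma$, and define
$$(R\varphi)(x)=\int\varphi\Big(\frac{x+y}{\sqrt2}\Big)\varphi\Big(\frac{x-y}{\sqrt2}\Big)d\gamma(y).$$
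The function $R\varphi$ is log-concave, and the integrand is even and log-concave in $y$. Rotation invariance and Royen's inequality give $M^2\ge\int\prod_iR\varphi_i\,d\gamma$. By iteration,
$$M^{2^j}\ge\int\prod_iR^j\varphi_i\,d\gamma .$$

The measure $(R^j\varphi_i)\gamma$ is the law of a normalized sum of $2^j$ independent samples from $\varphi_i\gamma$. It converges to $N(0,\Sigma_i)$, and the densities converge almost everywhere. With $B_i=\Sigma_i^{-1}-I\succeq0$, Fatou's lemma gives
$$\liminf_jM^{2^j}\ge\left(\frac{\prod_i\det(I+B_i)}{\det(I+\sum_iB_i)}\right)^{1/2}.$$
The denominator is the determinant of the positive definite block matrix $(1_{\{i=l\}}I+B_i^{1/2}B_l^{1/2})_{i,l}$. By Fischer's determinant inequality the ratio is at least one, with equality only if the off-diagonal blocks vanish. Thus $M\ge1$. If $M=1$, the $B_i$, and hence the $I-\Sigma_i$, have pairwise orthogonal ranges.

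Now let $\Lambda(z)$ be the right side in Lemma 1. We may assume that $\Omega=\bigcap_i\operatorname{int}C_i$ is nonempty. On $\Omega$ the minimizing tilts $\alpha_i(z)$ are smooth. Since the tilted measures have mean zero, differentiation gives $\nabla_z\mathcal F(C_i-z)=-\alpha_i(z)$.

By (1) and $\mathcal F\le0$, the function $\Lambda$ tends to $-\infty$ at the boundary of $\Omega$ and at infinity. It therefore has a maximizer, and every maximizer satisfies $z=-\sum_i\alpha_i(z)$. At such a point, put $\varphi_i=d\nu_{C_i-z}/d\gamma$. Then
$$\gamma\Big(\bigcap_iC_i\Big)=e^{-\|z\|^2/2}\int_{\bigcap_i(C_i-z)}e^{-\langle z,x\rangle}d\gamma=e^{\Lambda(z)}\int\prod_i\varphi_i\,d\gamma\ge e^{\Lambda(z)}.$$
This proves the inequality for every $z$. If equality holds at some $z$, that point is a maximizer and $M=1$ there, which proves the last assertion. □

## APPENDIX B

**Proof of Lemma 3.** Fix $v,A>0$. Write $t=t_v(A)$, $b=A+v/2$, $\lambda=\lambda_v(t)$, and $\Theta=\Theta_v(t)=2\partial_vG(v,A)$. Let $E_\le$ and $E_=$ denote expectation given $Y_v\le t$ and given $Y_v=t$. Put $\bar Z=Z+\sqrt v\lambda$. The event $Y_v\le t$ is then $Q+\sqrt v\bar Z\le b$, and $E_\le\bar Z=0$.

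**Moment identities.** Integration by parts against the gamma density of $Q$ and the normal density of $Z$ gives
$$a-g=\lambda E_=Q,\qquad (a+1)g-E_\le Q^2=\lambda E_=Q^2,\qquad 1-\eta=\lambda\sqrt v\,E_=\bar Z .$$
Adding the first and third identities gives $\lambda b=a-g+1-\eta$. Hence
$$\frac{a-g}b\le\lambda\le\frac{a+1-g}b.\tag{B.1}$$
The first two identities and Jensen's inequality give $g(a+1-g)\ge(a-g)^2/\lambda$. Also, $g=E_\le(Q+\sqrt v\bar Z)\le b$. Together with (B.1), these yield
$$g\le b\le g\Big(1+\frac1{a-g}\Big)^2.\tag{B.2}$$
The last expression is increasing in $g$.

Since $a>1$, the gamma density satisfies $f_0'(x)+f_0(x)=(a-1)f_0(x)/x$ and vanishes at zero. Convolution and Jensen's inequality give
$$\Theta=\lambda\Big(E_=\frac{a-1}Q-\lambda\Big)\ge\lambda^2\,\frac{g-1}{a-g}.\tag{B.3}$$
In particular, $\Theta\ge-\lambda^2/a\ge-(a+1)^2/(aA^2)$, which is the first claim.

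**The case $a\ge6$.** If $b>3/2$, then $g>1$ by (B.2), so $\Theta>0$. We may therefore assume $v\le3$.

For $3\le A\le4$ we have $3\le b\le11/2$, and (B.2) gives $3/2\le g\le11/2$. By (B.1) and (B.3),
$$\Theta\ge\frac{(a-g)(g-1)}{b^2}\ge\frac9{121}>\frac1{14}.$$
We also have $e^{-A}A^a\le\Gamma(a+1)F_0(A)\le A^a$. Thus
$$\Gamma(a+1)^k\int_0^\infty F_0^k\,\Theta\,dA\ge\frac{(3^ae^{-3})^k}{14}-\frac{(a+1)^2}{a(ak-1)}\Big(\frac32\Big)^{ak-1}.$$
Divide the right side by $(3/2)^{ak}$. The first term is at least $(64e^{-3})^2/14>0.7$. The subtracted term is at most $49/99$. The difference is positive.

**The case $3/2\le a<6$.** Now $\Theta>0$ whenever $b>9$, so we may assume $v\le18$. For $10\le A\le11$ we have $10\le b\le20$, and (B.2) gives $g\ge1+c$.

Under $E_\le$, the variable $B=b-\sqrt v\bar Z$ is positive with mean $b$, and $\lambda=E_\le\lambda_0(B)$. Markov's inequality and the monotonicity of $\lambda_0$ give $\lambda\ge\lambda_0(40)/2$. Hence $\Theta\ge c$ on this interval, uniformly in $v$. It follows that
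$$\int_0^\infty F_0^k\,\Theta\,dA\ge cF_0(10)^k-CF_0(9)^{k-2}\int_0^9\frac{F_0(A)^2}{A^2}\,dA .$$
This is positive for all sufficiently large $k$. □

## APPENDIX C

**Proof of Lemma 4.** Multiplication by $e^t$ turns the $N(-v/2,v)$ density into the $N(v/2,v)$ density. Therefore
$$f_v(t)=e^{-t}u_v(t),\qquad u_v(t)=v^{(a-1)/2}J\Big(\frac{t-v/2}{\sqrt v}\Big),\tag{C.1}$$
where $J=\phi$ for $m=0$, $J=\Phi$ for $m=2$, and
$$J(z)=\pi^{-1/2}\int_0^\infty x^{-1/2}\phi(z-x)\,dx\qquad\text{for }m=1 .$$
In each case $J$ is positive and has bounded derivatives of all orders. It satisfies $J(z)\le C(1+|z|)^{a-1}$, and $J(z)\le Ce^{-z^2/2}$ for $z\le0$.

Direct calculation gives $J''+zJ'+(1-a)J=0$. If $m\le1$, then $J$ vanishes at infinity and $J''<0$ at every critical point. Thus $J$ has exactly one critical point $\zeta_m$, which is a nondegenerate global maximum.

Put $\zeta(v)=\sqrt{2n}-\sqrt v$. We seek $w$ in the interval
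$$\mathcal W=\{w:|\zeta(w)-\zeta_m|\le1\}\quad(m\le1),\qquad \mathcal W=[n/4,n]\quad(m=2).$$
All estimates below are uniform in $w\in\mathcal W$ as $k\to\infty$.

**Common estimates.** Write $S_v=1-F_v$. For $t\ge1$ and all $v>0$,
$$u_v(t)\le C\big(\sqrt v+|t-v/2|\big)^{a-1}\le Ct^{(a-1)/2},\qquad vu_v(t)\le Ct.\tag{C.2}$$
For $v>4t$, the last bound uses the Gaussian decay of $J$. Thus, for large $t$, the quantities $f_v$, $S_v$, and $\lambda_v$ are $O(e^{-t})$, while $v\lambda_v=O(te^{-t})$.

Let $t\ge n/2$ and $\hat t=t_v(A(t))$. This point solves $\hat t+v\lambda_v(\hat t)=t+w\lambda_w(t)$, whose left side is increasing in $\hat t$. Hence $\hat t=t+O(te^{-t})$. Equation (3) gives, for all $v>0$,
$$\delta(v,t)=S_w(t)-S_v(t)+O(te^{-2t}).\tag{C.3}$$

For $1\le v\le3n$, equation (C.3) may be differentiated twice in $v$ with the same error bound. To verify this, note that each partial derivative of $F_v$ of positive order is $O(e^{-t})$, by (C.1) and the heat equation. Thus $\frac12\Theta_v-\partial_vF_v$ and its first partial derivatives are $O(e^{-2t})$. Now use
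$$\partial_v\delta=\tfrac12\Theta_v(\hat t),\qquad \partial_v\hat t=-\frac{\lambda_v+v\,\partial_v\lambda_v}{1+v\lambda_v'}(\hat t)=O(te^{-t}).\tag{C.4}$$

We shall see that $t_-=n+O(\log n)$. The errors in (C.3) therefore contribute at most $k^{-2+o(1)}$ after integration over $t\ge t_-$. Finally, the continuous function $H(w)=\int_{\mathbb R}F_w^k\Theta_w\,dt$ satisfies
$$H(w)=2h'(w)+O(\epsilon)\tag{C.5}$$
by (4) and (8).

**Points and lines.** Let $m\le1$ and $c_n=(2n)^{(a-1)/2}$. For $|t-n|\le2n^{1/4}$,
$$u_v(t)/c_n=J(\zeta(v))+o(1)$$
uniformly over all $v>0$. For $|\zeta|\le R$ this follows from (C.1). For $|\zeta|>R$, both terms are $O(R^{a-1})$ by (C.2), since $|n-v/2|\ge|\zeta|\sqrt{n/2}$.

For bounded $\zeta$, equation (C.1) also gives convergence of the first two derivatives in $\zeta$. For all $t\ge n/2$, these derivatives are $O((t/n)^2)$. The ratio $u_v(t)/c_n$ itself is bounded there for all $v$. Since
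$$e^tS_v(t)=\int_0^\infty e^{-x}u_v(t+x)\,dx,$$
the same bounds hold for $e^tS_v(t)/c_n$, and the same limits hold when $|t-n|\le n^{1/4}$.

Define $t_0$ by $c_nJ(\zeta(w))e^{-t_0}=1/k$. Then $t_0=n+O(\log n)$ and $t_-=t_0-2\log n+o(1)$. Moreover, $F_w(t_0+x)^k\to\exp(-e^{-x})$, and this quantity is at most $\exp(-e^{-x}/2)$ for $t_--t_0\le x\le0$. Dominated convergence, (C.3), and $\int e^{-x}\exp(-e^{-x})\,dx=1$ give
$$k\,h(v)=1-\frac{J(\zeta(v))}{J(\zeta(w))}+o(1).\tag{C.6}$$
The error tends to zero uniformly in $v>0$, and together with two $\zeta$-derivatives when $\zeta$ is bounded.

By (C.5) and (C.6), $H$ has opposite signs at the ends of $\mathcal W$. Choose a zero $w$. Then $J'(\zeta(w))\to0$, so $\zeta(w)\to\zeta_m$.

On a sufficiently small fixed neighborhood of $\zeta_m$, equation (C.6) gives
$$h''(v)=\frac1{4v}\Big(\partial_\zeta^2h+\frac{\partial_\zeta h}{\sqrt v}\Big)\ge\frac c{kn}.$$
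Outside this neighborhood it gives $h(v)\ge c/k$. Since $h(w)=0$ and $|h'(w)|\le\epsilon$, inequalities (9) and (10) follow.

**Planes.** Let $m=2$. For $w\in\mathcal W$ and $t\ge0.9n$, we have $S_w(t)=(1+o(1))e^{-t}$. Thus $t_-=n-2\log n+o(1)$. Dominated convergence as above gives
$$\int_{t_-}^\infty F_w^k\,e^{-t}dt\sim k^{-1},\qquad \int_{t_-}^\infty F_w^k\,e^{-2t}dt\sim k^{-2}.\tag{C.7}$$

Here $N_v:=f_v'+f_v$ is the $N(-v/2,v)$ density. Put $K(v)=\int_{t_-}^\infty F_w^kN_v\,dt$. Uniformly for $1/4\le\rho\le3$,
$$K(\rho n)=k^{-\kappa(\rho)+o(1)},\qquad \kappa(\rho)=\frac{(1+\rho/2)^2}{2\rho}.\tag{C.8}$$
On this interval, $\kappa(\rho)-2$ changes sign only at $\rho=6-4\sqrt2$, from positive to negative. For $0<v\le n$ and $t\ge t_--1$,
$$\partial_v\log N_v(t)=\frac{t^2-v}{2v^2}-\frac18\ge\frac14.\tag{C.9}$$

We have $\Theta_v=N_v/F_v-\lambda_v^2$. By (C.1), $\lambda_v(\hat t)\le(1+o(1))e^{-t}$, with asymptotic equality for $v\le n$. Also, $N_v(\hat t)=(1+o(1))N_v(t)$ for $v\ge n/4$. Therefore
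$$2h'(v)=(1+o(1))K(v)-(1+o(1))k^{-2}\qquad(n/4\le v\le n),\tag{C.10}$$
and the same relation holds with "$\ge$" for $n\le v\le3n$.

By (C.5), (C.8), and (C.10), $H$ has a zero $w\in\mathcal W$. At this zero, $K(w)\sim k^{-2}$ and $w/n\to6-4\sqrt2$. Define $v_0\in(n/4,w)$ by $K(v_0)=k^{-2}/2$. We consider four ranges of $v$.

For $0<v\le v_0$, inequality (C.9) gives $N_v(\hat t)\le N_{v_0}(\hat t)$. Hence $2h'(v)\le(-1/2+o(1))k^{-2}$.

For $v_0\le v\le n$, we have $\partial_vF_v=N_v/2$ and $\partial_v\lambda_v=O(tN_v)$. Together with (C.9), these give
$$\partial_v\Theta_v\ge(\tfrac14-o(1))N_v .$$
Also, $\Theta_v'=O(tN_v+e^{-2t})$. Equations (C.4) and (C.7) then imply
$$2h''(v)\ge(\tfrac14-o(1))K(v)-o(k^{-2})\ge ck^{-2}.$$

For $n\le v\le3n$, equations (C.8) and (C.10) give $h'(v)\ge k^{-2}$.

For $v\ge3n$, equation (C.1) gives $S_v(t)\le e^{-t}$, and $S_v(t)=o(e^{-t})$ uniformly for $t\le1.2n$. Hence $h(v)\sim1/k$ by (C.3) and (C.7).

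The first three ranges show that, on $(0,3n]$, the difference $h'(v)-h'(w)$ has the sign of $v-w$ and magnitude at least $ck^{-2}\min(1,|v-w|)$. Integrating from $w$, and using $h(w)=0$ and $|h'(w)|\le\epsilon$, proves (9) and (10) on that interval. The fourth range gives (10) for the remaining $v$. □
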